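# Coalescence of split-coupled auxiliary paths for stochastic reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double Bernoulli Path Algorithm (DBPA) estimates second-order parameter sensitivities of a stochastic reaction network from pairs of auxiliary paths, which start one reaction apart and evolve under the split coupling. We ask whether these paths ever meet. For positive recurrent networks whose propensities are of mass-action type or strictly monotone in a single species, we show that there is exactly one obstruction, a *hidden counter* modulo a prime. When the network is irreducible on the whole orthant, we compute the largest number of coupled paths that can stay apart forever. It is a product of lattice indices read off the reactions. For mass-action networks satisfying a Foster–Lyapunov condition, this governs the cost of the DBPA over a long horizon $T$. Without a counter, stopping pairs when they meet achieves a variance-adjusted cost $O(T)$. With a counter, the cost is at least of order $T^5$ for outputs such as the probability of a state, however the Bernoulli variables are tuned, whereas the Girsanov estimator costs $O(T^3)$. A small change to the coupling restores the bound $O(T)$.

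---

Stochastic reaction networks (SRNs) are continuous-time Markov chains that track the copy numbers of interacting molecular species. The derivatives of their expected outputs with respect to parameters usually have to be estimated by simulation. Many efficient estimators compare two trajectories driven by the *split coupling* [1], under which each reaction fires simultaneously in both as often as possible. This is the case for the unbiased first-order estimator of [2] and for the *Double Bernoulli Path Algorithm* (DBPA) of Badolle, Gupta and Khammash [3]. The DBPA launches coupled pairs from a main trajectory, and further pairs from those. In the experiments of [3] it outperforms the Girsanov Transform (GT) method by factors of up to several hundred.

Each pair in this hierarchy starts from states $x$ and $x+\zeta_k$ that differ by one reaction, and both members have the same parameters. Once they meet, they stay together. Do they meet? Ergodicity is not enough. In the network
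$$\emptyset\to \mathbf S,\qquad 2\mathbf S\to\emptyset, \tag{1}$$
the first reaction always fires in both paths and the second preserves parity, so paths started one molecule apart never meet. In a general network, the coupled pair is a chain of twice the dimension whose transitions depend on nonlinear inequalities between propensities. One could therefore expect many other ways for it to avoid the diagonal.

In this paper, we show that there are none for positive recurrent networks with the kinetics of assumption 2.1. Every failure comes from a cyclic counter like the parity in eq. (1) (theorem 2.1). When the state space is the whole orthant, we obtain an exact formula for the number of paths that can remain distinct (theorem 2.2). For mass-action networks under a drift condition, we then show that counters can reverse the ranking of the DBPA and the GT method at long times, and we explain how to prevent this (theorem 3.1).

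## 1 Preliminaries

### 1.1 Stochastic reaction networks

We consider $N$ species and $M$ reactions. Reaction $k$ has stoichiometric vector $\zeta_k\in\mathbb Z^N\setminus\{0\}$ and propensity $\lambda_k:\mathbb N^N\to\mathbb R_+$, not identically zero. The process $(X(t))$ has generator
$$\mathbb Af(x)=\sum_{k=1}^M\lambda_k(x)\big(f(x+\zeta_k)-f(x)\big).$$
We write $\lambda_0=\sum_k\lambda_k$, and inequalities between vectors hold coordinatewise. Under mass-action kinetics, a reaction with reactant vector $\nu_k$ has
$$\lambda_k=\theta_ka_k,\qquad \theta_k>0,\qquad a_k(x)=\prod_{i=1}^Nx_i(x_i-1)\cdots(x_i-\nu_{ki}+1).$$

### 1.2 The split coupling

For a reaction $k$ and $u>0$, define the *move*
$$\phi_{k,u}(x)=x+\zeta_k\mathbf 1\{\lambda_k(x)\ge u\}.$$
Take independent unit-rate Poisson point processes $\Pi_1,\dots,\Pi_M$ on $(0,\infty)^2$. At each point $(t,u)$ of $\Pi_k$, apply $\phi_{k,u}$ to every trajectory under consideration. Two trajectories at $x$ and $y$ then fire reaction $k$ together at rate $\lambda_k(x)\wedge\lambda_k(y)$, so every pair is split-coupled. For finitely many trajectories this has the law of the multi-path stacked coupling of [4].

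A *word* is a finite composition of moves. The configurations that finitely many trajectories can reach are exactly the images of their initial states under words. Two states are *locked* if no word maps them to the same state, and a *clique* is a set of pairwise locked states. Words map cliques injectively onto cliques. The *coalescence number* $n$ of a state space is the supremum of the sizes of its cliques.

**Sensitivity estimation.** The variance bounds for the split coupling in [1, 4] concern fixed horizons. Wolf and Anderson [5] attribute the good long-time behaviour in their experiments to the tendency of the paths to recouple. We know of no earlier characterisation of the networks for which this happens.

**Synchronisation.** Coalescence numbers of finite chains are studied by Grimmett and Holmes [6], and random attractors of countable chains by Chemnitz, Engel and Olicón-Méndez [7]. Our lemma A.1 belongs to this general theory, which does not compute $n$ from a list of reactions. Engel et al. [8] found synchronisation within parity classes for the embedded chain of a birth–death process, under a different coupling. Our use of functions balanced on cliques is inspired by Friedman's weight argument for the road colouring problem [9]. Lemma A.2 adapts a pursuit argument for gathering particles by global commands [10].

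## 2 A criterion for coalescence

**Assumption 2.1.** Each $\lambda_k$ depends only on the species in a set $I_k$, and the following are true:

- **(A)** If $\lambda_k(x)>0$, then $x+\zeta_k\ge0$, and $\lambda_k(y)>0$ for all $y\ge x$.
- **(B)** For every $s>0$ and $i\in I_k$, the coordinate $x_i$ is bounded on $\{x:\lambda_k(x)=s\}$.
- **(C)** If $\lambda_k(x+d)=\lambda_k(x)$ whenever $x,x+d\in\mathbb N^N$, then $d_i=0$ for all $i\in I_k$.

We say that reaction $k$ *reads* a set $U$ of species if $I_k\cap U\neq\emptyset$.

Mass-action propensities satisfy the assumption with $I_k=\operatorname{supp}\nu_k$. For (B), note that $a_k(x)\ge x_i$ when $i\in I_k$ and $a_k(x)>0$. For (C), when all coordinates of $x$ are large, $t\mapsto a_k(x+td)$ is a polynomial of degree $\sum_{i:d_i\ne0}\nu_{ki}$. The assumption also covers strictly monotone functions of one species, such as Hill and Michaelis–Menten propensities, provided they keep the counts nonnegative.

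**Assumption 2.2.** The state space $E\subset\mathbb N^N$ is a closed communicating class with at least two states. On $E$ the process is non-explosive and positive recurrent, with stationary distribution $\pi$.

**Definition 2.1.** A *hidden counter* consists of a prime $p$, a map $b$ from $E$ to some set, and a map $\chi:E\to\mathbb Z/p\mathbb Z$ taking all $p$ values on each fibre of $b$. For each reaction $k$ and each fibre $F$, one of the following must hold:

- $k$ is *silent* on $F$: firing it from a state of $F$ changes neither $b$ nor $\chi$;
- $k$ is *blind* on $F$: $\lambda_k$ is positive and constant on $F$, and both $b(x+\zeta_k)$ and $\chi(x+\zeta_k)-\chi(x)$ are constant on $F$.

In eq. (1), $b$ is constant and $\chi(x)=x\bmod2$.

**Theorem 2.1.** *Under assumptions 2.1 and 2.2, $n$ is finite, and any finite family of coupled trajectories almost surely merges into at most $n$ trajectories. The following are equivalent:*

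1. *$n\ge2$;*
2. *for some $x\in E$ and $k$ with $\lambda_k(x)>0$, the pair started from $(x,x+\zeta_k)$ has positive probability of never meeting;*
3. *the network has a hidden counter on $E$.*

*Moreover, every hidden counter $\chi$ is uniformly distributed under $\pi$.*

Definition 2.1 is unaffected when each propensity is multiplied by a positive constant. A failure of the coupling therefore forces a form of perfect adaptation: the stationary law of $\chi$ is the same for all rate constants giving positive recurrence.

**Corollary 2.1.** *Under assumptions 2.1 and 2.2, suppose that every species which is unbounded on $E$ has a mass-action degradation reaction $\mathbf S_i\to\emptyset$. Then $n=1$. In particular, $n=1$ if $E$ is finite.*

On the whole orthant we can compute $n$. Draw an edge $i\to j$ whenever some reaction reads species $i$ and changes species $j$. Call the strongly connected components of this graph *modules*. For a module $J$, let $L_J\subset\mathbb Z^J$ be the lattice generated by the restrictions $\zeta_k|_J$ of the reactions that read $J$.

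**Theorem 2.2.** *Suppose assumptions 2.1 and 2.2 hold with $E=\mathbb N^N$. Then every $L_J$ has finite index, and*
$$n=\prod_{\text{modules }J}\big[\mathbb Z^J:L_J\big]. \tag{2}$$
*In particular, all coupled pairs meet almost surely if and only if $L_J=\mathbb Z^J$ for every module.*

Eq. (2) requires one Smith normal form per module and does not involve the values of the parameters.

## 3 The long-time cost of the Double Bernoulli Path Algorithm

In this section the kinetics are of mass-action type, the initial state in $E$ is fixed, and the output $f$ has polynomial growth.

### 3.1 The estimator

We recall the construction of [3]. Let $0=\sigma_0<\sigma_1<\cdots$ be the jump times of the main process.

- For each $l$ and reaction $i$, a *first-order pair* $(Y^1,Y^2)$ starts from $(X(\sigma_l),X(\sigma_l)+\zeta_i)$. Its jump times are $0=\sigma'_0<\sigma'_1<\cdots$.
- For each $q$, $e\in\{1,2\}$ and reaction $j$, a *second-order pair* $(Z^1,Z^2)$ starts from $(Y^e(\sigma'_q),Y^e(\sigma'_q)+\zeta_j)$.

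Each pair is split-coupled and uses fresh randomness. The estimator of $\partial_{\theta_i}\partial_{\theta_j}\mathbb E[f(X(T))]$ is $H_{ij}+H_{ji}$, where
$$H_{ij}=\sum_{l,q,e}(-1)^e\,\frac{\beta'\beta''}{\gamma'\gamma''}\,a_i(X(\sigma_l))\,a_j(Y^e(\sigma'_q))\,D, \tag{3}$$
$$D=\iint_Q\Big(f\big(Z^2(T-s-u)\big)-f\big(Z^1(T-s-u)\big)\Big)\,ds\,du,$$
and $Q=\big([\sigma_l,\sigma_{l+1})\times[\sigma'_q,\sigma'_{q+1})\big)\cap\{s+u\le T\}$. We suppress the dependence of the pairs, of $D$ and of $Q$ on the indices. Terms with a vanishing factor $a_i$ or $a_j$ are omitted, so all paths stay in $E$.

The conditionally independent Bernoulli variables $\beta'$ and $\beta''$ decide whether the first- and second-order pair are simulated. Their parameters $\gamma',\gamma''\in(0,1]$ may be arbitrary functions of $T$ and the main path, and $\gamma''$ may also depend on the parent pair. This includes the choice made in [3].

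The *pruned* DBPA stops each pair when it meets and launches nothing further from it. The discarded terms with $e=1$ and $e=2$ have opposite conditional means, so pruning preserves the mean.

For $\epsilon>0$, the *loosened* coupling lets two distinct states share reaction $k$ at rate
$$\big(\lambda_k(x)\wedge\lambda_k(y)-\epsilon\big)^+. \tag{4}$$
Each path fires alone with the remainder of its propensity, and equal states move together. The mean of eq. (3) depends only on the marginals of each pair, so loosening also preserves it.

### 3.2 A dichotomy

Following [3], we measure performance by the variance-adjusted cost $\mathcal M$. Here it is the expected number $\mathcal M_0$ of simulated holding intervals per sample, multiplied by the largest variance of an entry of the estimated Hessian.

**Assumption 3.1.** There is a vector $\omega$ with positive entries such that $V(x)=1+\langle\omega,x\rangle$ satisfies $\mathbb AV^r\le C_r-c_rV^r$ on $E$ for every integer $r\ge1$, with constants $c_r,C_r>0$.

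Since $\mathbb AV^r\le rV^{r-1}\mathbb AV+O(V^{r-2}\lambda_0)$, it suffices that for some $c,C>0$
$$\mathbb AV\le C-c\,(V+\lambda_0). \tag{5}$$

We say that $f$ has an *isolated minimum* if $\inf_{y\in E\setminus\{z\}}f(y)>f(z)$ for some $z\in E$. Examples are $-\mathbf 1_{\{z\}}$ and, when $E=\mathbb N^N$, the total number of molecules.

**Theorem 3.1.** *Consider a mass-action network satisfying assumptions 2.2 and 3.1, and an output $f$ of polynomial growth. As $T\to\infty$:*

*(a) If there is no hidden counter, the pruned DBPA with $\gamma'=\gamma''=1$ has bounded variance and $\mathcal M=O(T)$.*

*(b) If there is a hidden counter and $f$ or $-f$ has an isolated minimum, the DBPA has $\mathcal M\ge cT^5$, with or without pruning. The constant $c>0$ does not depend on the Bernoulli parameters.*

*(c) With the loosened coupling, the conclusion of (a) holds whether or not there is a hidden counter.*

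*(d) The GT method has $\mathcal M=O(T^3)$.*

## 4 Examples

**Example 4.1 (The networks of [3]).** In the gene expression network and the toggle switch, every species degrades, so $n=1$. The antithetic controller is irreducible on $\mathbb N^4$ and forms one module. The reactions reading it have vectors $\pm e_1$, $\pm e_2$, $e_4$ and $-e_3-e_4$, which generate $\mathbb Z^4$. Hence $n=1$ whenever it is positive recurrent.

**Example 4.2 (Protein removed as a dimer).** Consider the mass-action network
$$\emptyset\rightleftharpoons\mathbf S_1,\qquad \mathbf S_1\to\mathbf S_1+\mathbf S_2,\qquad 2\mathbf S_2\rightleftharpoons\mathbf S_3,\qquad \mathbf S_3\to\emptyset.$$
It is irreducible on $\mathbb N^3$. Eq. (5) holds with $\omega_1$ large, $\omega_2=1$ and $\omega_3$ slightly below $2$. The module $\{\mathbf S_1\}$ has index $1$. The lattice of $\{\mathbf S_2,\mathbf S_3\}$ is generated by $(-2,1)$ and $(0,-1)$, so $n=2$. A hidden counter is $b(x)=x_1$, $\chi(x)=x_2\bmod 2$.

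**Example 4.3 (Assembly cascade).** The mass-action network
$$\emptyset\to\mathbf S_1,\qquad m_i\mathbf S_i\to\mathbf S_{i+1}\quad(i<N),\qquad m_N\mathbf S_N\to\emptyset$$
is irreducible on $\mathbb N^N$ and satisfies eq. (5) with strictly decreasing weights. Each species is a module, and $n=m_1\cdots m_N$. Every positive integer is therefore a coalescence number.

**Example 4.4 (Ping-pong enzyme).** Let an enzyme alternate between two forms, consuming substrate at each step:
$$\emptyset\to\mathbf S_1,\qquad \mathbf S_1+\mathbf S_2\to\mathbf S_3,\qquad \mathbf S_1+\mathbf S_3\to\mathbf S_2.$$
With mass-action kinetics on $E=\{x_2+x_3=m\}$, $m\ge1$, eq. (5) holds with unit weights. A constant $b$ and $\chi(x)=x_1+x_3\bmod2$ form a hidden counter. Theorem 3.1(b) applies for all rate constants and every amount of enzyme.

## 5 Summary and Outlook

Under assumptions 2.1 and 2.2, hidden counters are the only obstruction to the coalescence of split-coupled paths, and eq. (2) counts the surviving paths on the whole orthant. For the networks and outputs of theorem 3.1(b), a counter makes the DBPA asymptotically more expensive than the GT method. Tuning the Bernoulli variables cannot repair this, but changing the coupling can.

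Theorem 2.1 allows conservation laws, but we have no analogue of eq. (2) in their presence. Propensities such as $x_1/(1+x_2)$ violate condition (B) and are not covered. Finally, our bounds are asymptotic in $T$ for a fixed network. It would be useful to quantify the cost when a counter is broken only by a slow reaction, such as weak degradation of the monomer in example 4.2.

## A Appendix

Assumptions 2.1 and 2.2 hold throughout. We use that $\mathbb P_x(X(t)\in A)\to\pi(A)$ for all $x\in E$ and $A\subset E$. We need three lemmas.

**Lemma A.1.** *The number $n$ is finite. Every finite subset of $E$ is mapped onto a clique by some word. The states occupied by finitely many coupled trajectories almost surely form a clique from some time on.*

*Proof.* At most one trajectory started from a finite clique $K$ occupies a given state $z$ at any time. Taking expectations and letting $t\to\infty$ gives $|K|\pi(z)\le1$. The second claim holds because a finite set which is not a clique can be made smaller by a word.

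Now follow $m$ trajectories at integer times. For a finite $F\subset E$, their joint state lies in $F^m$ infinitely often with probability at least $1-m\pi(E\setminus F)$. Hence some joint state is almost surely visited infinitely often. A joint state whose distinct entries do not form a clique is transient, because two of them merge irreversibly with positive probability. ∎

**Lemma A.2.** *(a) If $x,x'\in E$ and $P\subset\mathbb N^N$ is finite with $x+P\subset E$, some word maps $x+v$ to $x'+v$ for all $v\in P$.*

*(b) Every nonempty finite subset of $E$ is mapped by some word onto a set with a least element.*

*Proof.* To *push* reaction $k$ on finitely many states is to apply $\phi_{k,u}$ with $u$ so small that all those with positive propensity fire. By (A), if $x$ fires then so does every tracked state above $x$. Pushing the reactions of a path from $x$ to $x'$ proves (a).

For (b), distinguish one tracked state $x$, and let $y\not\ge x$ be another. Push the reactions of a shortest path from $x$ to $y$, of length $\ell$. States above $x$ stay above it. The state $x$ moves to $y$, while $y$ fires a subsequence of these reactions.

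If $y$ skips a reaction, the path distance from the new $x$ to the new $y$ is less than $\ell$. Otherwise that distance is at most $\ell$, and both states have been translated by $d=y-x$. Since $d$ has a negative coordinate, this second case cannot occur indefinitely in succession. The first case occurs only finitely often, so repeating the procedure leads to $y\ge x$. Treat the remaining states in turn. ∎

A *congruence* is an equivalence relation on $E$ preserved by every move. The next lemma is the main step.

**Lemma A.3.** *Let $\equiv$ be a congruence with a class containing a locked pair. Then there are a set $U$ of species, a congruence $\approx$, a state $x\in E$ and a vector $v\in\mathbb N^N$ such that:*

*(i) $y\approx y+\zeta_k$ whenever $y\in E$, $k$ reads $U$ and $\lambda_k(y)>0$;*

*(ii) $\operatorname{supp}v\subset U$ and $E+v\subset E$;*

*(iii) $x\equiv x+v$ and $x\not\approx x+v$.*

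*Proof.* Let $m\ge2$ be the largest size of a clique contained in one $\equiv$-class. Let $\mathcal K$ be the family of such cliques of size $m$. Words map $\mathcal K$ into itself. Consider the vector space
$$\mathcal F=\Big\{g:E\to\mathbb R\ :\ \sum_{y\in K}g(y)=0\text{ for all }K\in\mathcal K\Big\}.$$

**Step 1.** We show that $\mathcal F\ne\{0\}$. By lemma A.1, a finite subset of a class is mapped by some word onto at most $m$ states. Colouring its elements by their images gives different colours to locked states. By a diagonal argument, each whole class has such a colouring with colours $1,\dots,m$. Let $A$ be the set of all states of colour $1$. Every $K\in\mathcal K$ meets $A$ exactly once, so $\mathbf 1_A-1/m$ is a nonzero element of $\mathcal F$.

**Step 2.** If $g\in\mathcal F$, then $g\circ\phi_{k,u}\in\mathcal F$. For $s>0$, the function
$$g_{k,s}(y)=\mathbf 1\{\lambda_k(y)=s\}\big(g(y+\zeta_k)-g(y)\big)$$
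is the pointwise limit of $g\circ\phi_{k,s}-g\circ\phi_{k,u}$ as $u\downarrow s$. It therefore belongs to $\mathcal F$ too.

Let $U(g)$ be the set of species that are unbounded on the support of $g$. Choose a nonzero $g^*\in\mathcal F$ for which $U=U(g^*)$ is minimal under inclusion, and put
$$\mathcal F_U=\{g\in\mathcal F:U(g)\subset U\}.$$
Let $g\in\mathcal F_U$. Both $g\circ\phi_{k,u}$ and $g_{k,s}$ are supported in $\operatorname{supp}g\cup(\operatorname{supp}g-\zeta_k)$, so they lie in $\mathcal F_U$. By (B), moreover, $U(g_{k,s})\subset U\setminus I_k$. If $k$ reads $U$, minimality forces $g_{k,s}=0$ for all $s>0$.

Declare $y\approx y'$ when $g(y)=g(y')$ for all $g\in\mathcal F_U$. We have just shown that this is a congruence satisfying (i).

**Step 3.** By lemma A.2, there is a finite $P\subset\mathbb N^N$ containing $0$ such that $y+P\in\mathcal K$ for every $y\in E$. The sum $\sum_{i\notin U}y_i$ is bounded on $\operatorname{supp}g^*$. Choose $x\in\operatorname{supp}g^*$ maximising it. Then $g^*(x+v)=0$ for every $v\in P$ not supported in $U$, and so
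$$\sum_{v\in P,\ \operatorname{supp}v\subset U}g^*(x+v)=0.$$
The term $g^*(x)$ is nonzero, so the terms are not all equal. Any $v$ in this sum with $g^*(x+v)\ne g^*(x)$ satisfies (ii) and (iii). ∎

### Proof of theorem 2.1

**Step 1.** Lemma A.1 gives the first assertion and the implication $2\Rightarrow1$. For the converse, join two locked states by a reaction path and run coupled trajectories from all its states. If all consecutive pairs met almost surely, so would the endpoints.

**Step 2.** Suppose there is a hidden counter. If $b(x)=b(y)$, every move preserves this equality and the difference $\chi(x)-\chi(y)$. Thus $p$ states of one fibre with distinct values of $\chi$ form a clique, which proves $3\Rightarrow1$. At any time, exactly one of their trajectories has a given value $j$ of $\chi$. Taking expectations and letting $t\to\infty$ gives $\pi(\chi=j)=1/p$.

**Step 3.** Suppose $n\ge2$, and apply lemma A.3 to the congruence with a single class. Define
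$$y\sim y'\iff y+jv\approx y'+jv\ \text{ for all }j\in\mathbb N.$$
Write $\bar y$ for the class of $y$ and $\bar E$ for the quotient. Translation by $v$ induces a map $\rho:\bar E\to\bar E$, which is not the identity by (iii).

If $k$ reads $U$, then (A) and (i) give $\phi_{k,u}(y)\sim y$ for all $y$. If $k$ does not read $U$, then $\lambda_k(y+v)=\lambda_k(y)$, so $\phi_{k,u}$ commutes with translation by $v$ and preserves $\sim$. All moves therefore act on $\bar E$ and commute with $\rho$.

By irreducibility, a nonempty subset of $\bar E$ which is invariant under all moves equals $\bar E$. Hence $\rho$ is onto, and two powers of $\rho$ agree either everywhere or nowhere.

The $n+1$ distinct states $x,x+v,\dots,x+nv$ do not form a clique, so some word $w$ merges two of them. Then $\rho^j(w\bar x)=\rho^{j'}(w\bar x)$ for some $j<j'$, whence $\rho^j=\rho^{j'}$. As $\rho$ is onto, $\rho^{j'-j}$ is the identity. Some power $\rho_0$ of $\rho$ thus has prime order $p$, and all its orbits have size $p$.

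**Step 4.** Let $b(y)$ be the $\rho_0$-orbit of $\bar y$. Choose a base point $o$ in each orbit and define $\chi$ by $\bar y=\rho_0^{\chi(y)}o$.

Suppose $k$ is not silent on a fibre $F$. Then some $y\in F$ has $u=\lambda_k(y)>0$ and $\phi_{k,u}\bar y\ne\bar y$. Since $\phi_{k,u}$ commutes with $\rho_0$, it displaces $\bar y'$ for every $y'\in F$. This gives $\lambda_k(y')\ge\lambda_k(y)$ and $y'+\zeta_k\not\sim y'$. Exchanging the roles of $y$ and $y'$ gives $\lambda_k(y')=\lambda_k(y)$. Commutation also gives
$$\overline{y'+\zeta_k}=\rho_0^{\chi(y')-\chi(y)}\,\overline{y+\zeta_k}.$$
Thus $k$ is blind on $F$, which proves $1\Rightarrow3$. ∎

### Proof of corollary 2.1

Suppose $n\ge2$ and apply lemma A.3 to the congruence with a single class. Since $x+jv\in E$ for all $j\in\mathbb N$, the species in $\operatorname{supp}v$ are unbounded on $E$. Their degradation reactions read $U$ and lead from $x+v$ to $x$. By (i), $x+v\approx x$, contradicting (iii). ∎

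### Proof of theorem 2.2

**Step 1.** We first describe an arbitrary congruence $\approx$ on $\mathbb N^N$. A pair $(y,y+d)$ has the form $(z+d^-,z+d^+)$ with $z\in\mathbb N^N$, where $d^\pm$ are the positive and negative parts of $d$. By lemma A.2(a), a word maps it to any other pair with difference $d$. Hence there is a set $L\subset\mathbb Z^N$ with
$$y\approx y'\iff y'-y\in L.$$
Symmetry and transitivity, applied far from the boundary, show that $L$ is a subgroup.

Suppose $\zeta_k\notin L$ and $d\in L$. If $\lambda_k(y)\ne\lambda_k(y+d)$, a move would change the difference to $d\pm\zeta_k\notin L$. So these propensities always agree, and (C) shows that $d$ vanishes on $I_k$. Writing $\operatorname{supp}L$ for the union of the supports of the elements of $L$, we obtain
$$k\text{ reads }\operatorname{supp}L\ \Longrightarrow\ \zeta_k\in L. \tag{6}$$

**Step 2.** We argue by induction on the number of modules. Let $J$ be a module with no edge leaving it, and let $W$ be its complement. Reactions reading $J$ change only $J$. Their vectors therefore lie in $L_J$, viewed as a subgroup of $\mathbb Z^N$, and generate it.

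The reactions changing $W$ read only $W$. They define a network on $\mathbb N^W$ whose process is the projection of $X$. This network inherits assumptions 2.1 and 2.2, and its modules and lattices are the remaining ones. Let $n_W$ be its coalescence number, with $n_W=1$ if $W=\emptyset$. With $h=[\mathbb Z^J:L_J]$, it remains to prove that $n=hn_W$.

If two states agree on $W$, every reaction not reading $J$ has the same propensity at both. Every move therefore preserves their agreement on $W$ and their difference modulo $L_J$. In particular, the relation $y\equiv y'$ defined by $y'-y\in L_J$ is a congruence.

**Step 3.** Take a clique of size $n_W$ in $\mathbb N^W$. Above each of its points, choose states whose $J$-coordinates lie in distinct cosets of $L_J$. Any finite number up to $h$ can be chosen, by translating representatives into $\mathbb N^J$. By step 2 all these states form a clique. Hence $h<\infty$ and $n\ge hn_W$.

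**Step 4.** Suppose $n>hn_W$. By lemma A.1, we can move a clique of size $n$ so that its projection on $W$ has at most $n_W$ points. Two of its states then differ by an element of $L_J$, so lemma A.3 applies to $\equiv$. Let $L$ be the subgroup associated with the resulting congruence $\approx$. By (ii) and (iii),
$$v\in L_J\setminus L,\qquad \emptyset\ne\operatorname{supp}v\subset U\cap J.$$

Put $U'=U\cup\operatorname{supp}L$. By (i) and eq. (6), every reaction reading $U'$ has its vector in $L$, and thus changes only species in $U'$. No edge leaves $U'$. Since $U'$ meets the strongly connected set $J$, it contains $J$. All generators of $L_J$ then lie in $L$, contradicting $v\notin L$. ∎

### Proof of theorem 3.1

Below, $T\ge1$, and $c,C$ denote positive constants independent of $T$ and of the Bernoulli parameters. We write $\tau$ for the meeting time of a pair. Dynkin's formula and assumption 3.1 give
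$$\mathbb E_xV^r(X(t))\le e^{-c_rt}V^r(x)+C_r/c_r. \tag{7}$$

**Step 1. Meeting times in (a) and (c).** Every pair can reach the diagonal. In (a) this is theorem 2.1. In (c), one path can walk to the other while the latter stays still.

We use the argument of [11]. Put $\bar V(x,y)=V(x)+V(y)$. By eq. (7), a coupled pair $Z$ satisfies $\mathbb E_{x,y}\bar V(Z(1))\le\alpha\bar V(x,y)+K$ with $\alpha<1$ and $K>0$. On the finite set $\{\bar V\le2K/(1-\alpha)\}$, we have $\mathbb P_{x,y}(\tau\le1)\ge\delta>0$. Set $\kappa=\delta/(2K)$ and $G=(1+\kappa\bar V)\mathbf 1\{x\ne y\}$. For $x\ne y$,
$$\mathbb E_{x,y}G(Z(1))\le\begin{cases}1-\delta/2+\alpha\kappa\bar V&\text{on that set},\\[2pt] 1+\tfrac{1+\alpha}{2}\kappa\bar V&\text{outside it}.\end{cases}$$
Both bounds are at most $\alpha'G(x,y)$ for a fixed $\alpha'<1$. Iterating gives $\mathbb P_{x,y}(\tau>t)\le C\bar V(x,y)e^{-2\eta t}$ for some $\eta>0$. By the Cauchy–Schwarz inequality and eq. (7), every $g\ge0$ of polynomial growth on $E^2$ has a counterpart $\tilde g$ of polynomial growth with
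$$\mathbb E_{x,y}\big[g(Z(t))\mathbf 1\{\tau>t\}\big]\le e^{-\eta t}\,\tilde g(x,y). \tag{8}$$

**Step 2. Proof of (a) and (c).** Write eq. (3) as the integral of a random function $\xi(s,u)$ over $\{s,u\ge0,\ s+u\le T\}$. At a given $(s,u)$, each of the two terms of $\xi$ vanishes unless its first-order pair is apart at time $u$ and its second-order pair is apart at time $T-s-u$. Apply eq. (8) conditionally to the second-order pair, then to the first-order pair, and finally apply eq. (7) to $X(s)$. This gives
$$\mathbb E\,\xi(s,u)^2\le Ce^{-\eta(T-s-u)}e^{-\eta u}.$$
By Minkowski's inequality,
$$\|H_{ij}\|_{L^2}\le C\int_0^T(T-s)e^{-\eta(T-s)/2}\,ds\le C.$$

For the cost, the expected sum of a polynomial over the jumps of a path is the expected time integral of a function of polynomial growth. By eq. (8), the expected cost of a second-order pair is therefore bounded by a polynomial in its initial state, uniformly in $T$. A second application gives the same conclusion for a first-order pair together with its descendants. Summing along the main path and using eq. (7) gives $\mathcal M_0=O(T)$.

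**Step 3. Proof of (b).** We may assume that $f$ has an isolated minimum at $z$.

**Step 3.1.** By theorem 2.1 and lemma A.1, there are $x^*$ and $j$ with $a_j(x^*)\ge1$ such that the pair $Z$ started from $(x^*,x^*+\zeta_j)$ can reach a locked pair. It occupies that pair at time $1$ with positive probability. From there, each component converges in law to $\pi$. Hence, for $y\in\{x^*,z\}$, $e\in\{1,2\}$ and all large $t$,
$$\mathbb P\big(\tau=\infty,\ Z^e=y\text{ throughout }[t,t+2]\big)\ge c. \tag{9}$$

**Step 3.2.** Call a term of $H_{jj}$ *good* if $e=1$, both holding times $\sigma_{l+1}-\sigma_l$ and $\sigma'_{q+1}-\sigma'_q$ are at most $1$, and
$$\sigma_l,\sigma'_q\le T/3,\qquad X(\sigma_l)=Y^1(\sigma'_q)=x^*\ne Y^2(\sigma'_q).$$
Here all first-order pairs are defined on the probability space, whether or not they are selected. Good terms survive pruning. For $T\ge6$, their domains $Q$ are full rectangles, whose area we denote by $|Q|$.

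Every holding time $S$ is conditionally exponential with rate at least $\theta_{\min}=\min_k\theta_k$, and so satisfies $\mathbb E[S\mathbf 1\{S\le1\}]\ge c\,\mathbb ES$ given the past. Applying this to the first-order pair and then to the main path, and using eq. (9), we get for large $T$
$$\mathbb E\sum_{\text{good}}|Q|\ \ge\ c\int_0^{T/3}\mathbb P(X(s)=x^*)\,ds\int_0^{T/3}\mathbb P\big(Z^1(u)=x^*,\ \tau>u\big)\,du\ \ge\ cT^2. \tag{10}$$

**Step 3.3.** Let $\mathcal G$ be generated by the main path, all first-order pairs and the variables $\beta'$. Given $\mathcal G$, the terms of $H_{jj}$ are independent.

In a good term, $T-s-u$ ranges over an interval of length at most $2$, starting no earlier than $T/3-2$. By eq. (9) with $y=z$, each of the events $D\ge c|Q|$ and $D\le-c|Q|$ has conditional probability at least $c$. Therefore
$$\operatorname{Var}\Big(\frac{\beta''D}{\gamma''}\,\Big|\,\mathcal G\Big)\ge\frac{\operatorname{Var}(D\mid\mathcal G)}{\gamma''}\ge\frac{c|Q|^2}{\gamma''}.$$
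Summing the conditional variances and averaging over $\beta'$ gives
$$\operatorname{Var}(H_{jj})\ge c\,\mathbb E\sum_{\text{good}}\frac{|Q|^2}{\gamma'\gamma''}.$$

A selected good second-order pair is simulated for a time at least $T/3$ unless it meets. Its expected number of jumps is at least $\theta_{\min}\mathbb P(\tau=\infty)T/3$. Hence
$$\mathcal M_0\ge cT\,\mathbb E\sum_{\text{good}}\gamma'\gamma''.$$
Multiplying the last two bounds, the Cauchy–Schwarz inequality and eq. (10) give
$$\mathcal M\ge cT\Big(\mathbb E\sum_{\text{good}}|Q|\Big)^2\ge cT^5.$$

**Step 4. Proof of (d).** Let $R_i$ count the firings of reaction $i$ up to time $T$, and put $\tilde R_i=R_i-\int_0^T\lambda_i(X(s))\,ds$. The GT estimator [3] is
$$f(X(T))\,\frac{\tilde R_i\tilde R_j-\mathbf 1\{i=j\}R_i}{\theta_i\theta_j}.$$
Eq. (7) and the Burkholder–Rosenthal inequality give $\mathbb E\tilde R_i^8=O(T^4)$, $\mathbb ER_i^4=O(T^4)$ and $\mathbb Ef(X(T))^4=O(1)$. By Hölder's inequality the variance is $O(T^2)$. The expected cost is $O(T)$ by eq. (7). ∎
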